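# Exact Stability Bounds for Stationary Processes without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds based on uniform stability have been extended from i.i.d. samples to time series under mixing assumptions. These extensions give sufficient conditions. They do not say which processes allow a stable algorithm to overfit, or by how much.

This paper answers both questions. We introduce the *erasure number* $D$ of a stationary process: the number of observations that must be erased before the others can no longer place a given observation in a set of probability zero. For every stationary ergodic process, the largest expected gap between the risk of a $\gamma$-stable algorithm and its training error over a long time window converges to exactly $\mathbb E\min(1,\gamma D)$. Stability implies generalization in this sense if and only if the law of large numbers holds and $D<\infty$ almost surely. We also prove that, for long windows, the gap is $O(\mathbb E\min(1,\gamma D\log(2/\delta)))$ with probability $1-\delta$.

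We then compute $D$ for several classes of processes. For Metropolis–Hastings chains, its mean depends on the acceptance probabilities and not on the mixing time. For Gaussian processes, it is given by a spectral formula, and the long memory of fractional Gaussian noise leaves the stability term unchanged. Exponential $\alpha$-mixing, on the other hand, does not prevent a $1/m$-stable algorithm from overfitting completely.

## 1. Introduction

A learning algorithm is $\gamma$-stable if replacing one training point changes its loss at any test point by at most $\gamma$. For an i.i.d. sample of size $m$, the consequences of this property are now well understood. The expected generalization gap is at most $\gamma$ (Bousquet and Elisseeff, 2002). After the work of Feldman and Vondrák (2019) and Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026) proved a high-probability bound of order $\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/m}$, which is optimal (Dewasurendra, 2026).

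Time series are not i.i.d. Mohri and Rostamizadeh (2010) gave stability bounds for stationary $\varphi$-mixing and $\beta$-mixing sequences. Their method discards the $b$ neighbors on each side of a training point, at a cost of order $b\gamma$, so that the point becomes nearly independent of what remains. Later work treats non-stationary mixing sequences (Kuznetsov and Mohri, 2017) and comes within a logarithmic factor of the i.i.d. rate under $\psi$-mixing (Fu et al., 2023). Yet mixing is not always needed for learning: uniform convergence over a VC class holds for every stationary ergodic process (Adams and Nobel, 2010).

This paper asks *how many points really have to be discarded*. We show that near independence is far more than is needed. It is enough to discard points until the conditional law of the training point becomes absolutely continuous, and the ergodic theorem takes care of the remaining dependence. Conversely, some stable algorithm gains $\gamma$ for each point that has to be discarded. The number $D$ of such points therefore gives the worst-case expected gap, with its exact constant (Theorem 5), and identifies the processes on which stability implies generalization (Corollary 6). It also controls the tail of the gap (Theorem 12). To our knowledge, these are the first necessary and sufficient conditions of this kind for stationary processes.

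The closest earlier argument is that of Kontorovich et al. (2022) for differentially private algorithms. They resample one point given the others and pay the average total variation distance between its conditional law and its marginal. That distance does not vanish for a fixed dependent process. We average the conditional laws *before* taking the distance, and the resulting term does vanish. Maurer (2023) also avoids a multiplicative dependence on the mixing time, by a different route suited to essentially low-dimensional data.

Section 2 defines the erasure number and the learning scenarios. Section 3 proves the exact bound and applies it to mixing, Markov and Gaussian processes. Section 4 gives the high-probability bounds.

## 2. Preliminaries

### 2.1 The Erasure Number

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a stationary sequence in a standard Borel space $(\mathcal Z,\mathcal B)$. We denote by $P$ its law on $\Omega=\mathcal Z^{\mathbb Z}$, by $\mu$ the law of $Z_0$, and by $T$ the shift, $(T\omega)_t=\omega_{t+1}$. The letter $F$ denotes a finite subset of $\mathbb Z$, and $P_{F^c}$ is the law of $Z_{F^c}=(Z_t)_{t\notin F}$.

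**Definition 1.** An *$F$-certificate* is a measurable set $N\subset\mathcal Z\times\Omega$ such that $(\mu\otimes P)(N)=0$ and such that membership of $(z,\omega)$ in $N$ does not depend on the coordinates $\omega_t$, $t\in F$.

Thus a certificate uses the observations outside $F$ to name a set that a fresh draw from $\mu$ almost surely misses. A countable union of $F$-certificates is an $F$-certificate. We can therefore fix one, $N_F$, that maximizes $\Pr[(Z_0,Z)\in N_F]$. Let $A_F=\{(Z_0,Z)\notin N_F\}$. By maximality,
$$\Pr[A_F\cap\{(Z_0,Z)\in N\}]=0\quad\text{for every $F$-certificate }N.\tag{1}$$
Equivalently, $A_F$ is the largest event, up to null sets, on which the law of $(Z_0,Z_{F^c})$ is absolutely continuous with respect to $\mu\otimes P_{F^c}$.

**Definition 2.** The *erasure number* of $Z$ is the random variable
$$D=\min\{|F|:A_F\text{ occurs}\}\in\{0,1,\dots,\infty\}.$$
For $\gamma>0$ we write $\kappa(\gamma)=\mathbb E\min(1,\gamma D)$. The process is *local* if every $N_F$ can be chosen as a countable union of $F$-certificates that each depend on finitely many coordinates.

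If $0\notin F$, we can take $N_F=\{(z,\omega):z=\omega_0,\ \mu(\{z\})=0\}$. Hence $D=0$ exactly when $Z_0$ is an atom of $\mu$. An i.i.d. sequence without atoms has $D=1$. The definition is in the spirit of tolerance and rigidity for point processes (Holroyd and Soo, 2013; Ghosh and Peres, 2017).

Breaking ties with a fixed enumeration of the finite sets, we partition $\{D<\infty\}$ into events $B_F$ such that $B_F\subset A_F$ and $D=|F|$ on $B_F$.

We say that $Z$ obeys the *law of large numbers* if $\frac1m\sum_{t=1}^m1_C(Z_t)\to\mu(C)$ in probability for all $C\in\mathcal B$. By the ergodic theorem, this means that $Z_0$ is independent of the $\sigma$-algebra $\mathcal I$ of shift-invariant events. Every ergodic process has this property.

### 2.2 Learning Scenarios

An algorithm receives $S=(Z_1,\dots,Z_n)$ and returns a hypothesis $h_S$ with cost $c(h_S,z)\in[0,1]$. We identify it with the measurable function $f(S,z)=c(h_S,z)$. Any measurable $f:\mathcal Z^n\times\mathcal Z\to[0,1]$ arises in this way for a suitable cost. The algorithm is *$\gamma$-stable* if $|f(s,z)-f(s',z)|\le\gamma$ for all $z$ and all samples $s,s'$ that differ in one coordinate.

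For an interval $J\subset\{1,\dots,n\}$ of length $m$, the generalization gap is
$$\Phi_J(S)=\frac1m\sum_{t\in J}f(S,Z_t)-\int f(S,z)\,d\mu(z).$$
The test point is thus independent of the sample, as in Section 4 of Mohri and Rostamizadeh (2010). We distinguish two scenarios.

- In the *window scenario*, the training error is measured over any prescribed period of length $m$. We let $G_m(\gamma)$ be the supremum of $\mathbb E\Phi_J$ over all $n\ge m$, all $J$ of length $m$, and all $\gamma$-stable $f$.
- In the *whole-sample scenario*, $n=m$. We write $\Phi$ for the gap and $G^*_m(\gamma)$ for the supremum.

Replacing $f$ by $1-f$ shows that the sign of the gap does not matter. The classical bounds on the expected gap treat each index separately, so they hold in the window scenario. Since $G_m^*\le G_m$, upper bounds for windows also cover the whole sample. Our lower bound holds for every process in the first scenario, and for every local process in the second.

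## 3. Exact Generalization Bounds and Applications

### 3.1 Bound on Expectation

**Lemma 3.** *If $Z$ obeys the law of large numbers, then $\limsup_m G_m(\gamma)\le\kappa(\gamma)$.*

**Proof.** Given $Z$, form $Z^F$ by keeping $Z_{F^c}$ and redrawing the coordinates in $F$ from their conditional law given $Z_{F^c}$. Then $Z^F$ has law $P$. Define a measure on $\mathcal Z\times\Omega$ by
$$\nu(N)=\sum_{F:\,\gamma|F|<1}\Pr[B_F\cap\{(Z_0,Z^F)\in N\}].$$
If $(\mu\otimes P)(N)=0$, then the set of $(z,\omega)$ with $\Pr[(z,Z^F)\in N\mid Z=\omega]>0$ is an $F$-certificate. By (1), $\nu(N)=0$. So $\nu$ has a density $g$ with respect to $\mu\otimes P$.

The averages $g_m(z,\omega)=\frac1m\sum_{t=1}^mg(z,T^t\omega)$ converge in $L^1(\mu\otimes P)$ to $\bar g=\mathbb E[g\mid\mathcal B\otimes\mathcal I]$. For products of a function of $z$ and a function of $\omega$, this is the mean ergodic theorem, and such products span a dense subspace.

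An invariant event $I$ agrees almost surely with an event determined by $Z_{F^c}$, as one sees by approximating it by cylinders and shifting them away from $F$. Hence $1_I(Z^F)=1_I(Z)$ almost surely, and
$$\nu(C\times I)\le\Pr[Z_0\in C,\ Z\in I]=\mu(C)P(I).$$
It follows that $\bar g\le1$ almost everywhere. Therefore $\epsilon_m:=\int(g_m-1)_+\,d\mu\,dP\to0$.

Now let $f$ be $\gamma$-stable. Regard it as a function on $\Omega\times\mathcal Z$, and put $f_t(\omega,z)=f(T^{-t}\omega,z)$. By stationarity and stability,
$$\begin{aligned}\mathbb Ef(S,Z_t)=\mathbb Ef_t(Z,Z_0)&\le\Pr[\gamma D\ge1]+\sum_{F:\,\gamma|F|<1}\mathbb E\big[1_{B_F}\big(\gamma|F|+f_t(Z^F,Z_0)\big)\big]\\&=\kappa(\gamma)+\int f(\omega,z)\,g(z,T^t\omega)\,d\mu(z)\,dP(\omega).\end{aligned}$$
Averaging over $t\in J$ and subtracting $\int f\,d\mu\,dP$ gives $\mathbb E\Phi_J\le\kappa(\gamma)+\epsilon_m$. The term $\epsilon_m$ does not depend on $n$, $J$ or $f$. ∎

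### 3.2 Lower Bound

A certificate distinguishes a training point from a fresh point. However, it may use infinitely many observations, and a single change may destroy it. The next proof builds a stable algorithm from a finite tree of approximate certificates.

**Lemma 4.** *For every stationary process and every $m$, $G_m(\gamma)\ge\kappa(\gamma)$. If the process is local, then $\liminf_mG_m^*(\gamma)\ge\kappa(\gamma)$.*

**Proof.** Fix $\epsilon>0$ and numbers $\epsilon_F>0$ with $\sum_F\epsilon_F\le\epsilon$. Approximate $N_F$ by a cylinder, in the sum of $\mu\otimes P$ and the law of $(Z_0,Z)$. This gives a nonempty finite set $W_F$ disjoint from $F$, and a set $M_F$ depending only on $(z,\omega_{W_F})$, such that
$$(\mu\otimes P)(M_F)\le\epsilon_F,\qquad\Pr[(Z_0,Z)\in N_F\setminus M_F]\le\epsilon_F.$$
Let $k=\lceil1/\gamma\rceil$, and define
$$\mathcal F_0=\{\emptyset\},\qquad\mathcal F_{j+1}=\{F\cup\{i\}:F\in\mathcal F_j,\ i\in W_F\},\qquad\mathcal F=\bigcup_{j<k}\mathcal F_j.$$
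The family $\mathcal F$ is finite, and the members of $\mathcal F_j$ have $j$ elements.

Call $H\subset\mathbb Z$ a *cover* of $(z,\omega)$ if it meets $W_F$ for every $F\in\mathcal F$ with $(z,\omega)\in M_F$. Let $d(z,\omega)$ be the least size of a cover. This measurable function depends only on $z$ and on the coordinates in some interval $[-r,r]$. It has three properties.

(a) Changing one coordinate $\omega_i$ changes $d$ by at most one. Indeed, if $H$ is a cover before the change, then $H\cup\{i\}$ is a cover after it.

(b) $(\mu\otimes P)(d>0)\le\sum_F(\mu\otimes P)(M_F)\le\epsilon$.

(c) With probability at least $1-\epsilon$, $d(Z_0,Z)\ge\min(D,k)$. To see this, note that outside an event of probability at most $\epsilon$ we have $(Z_0,Z)\in M_F$ for all $F$ with $|F|<D$. Suppose then that a cover contains some $F\in\mathcal F_j$ with $j<\min(D,k)$. It must meet $W_F$, so it contains a member of $\mathcal F_{j+1}$. The claim follows by induction from $F=\emptyset$.

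For $n>2r$, define
$$f(\omega,z)=\max_{r<t\le n-r}\min\big(1,\gamma\,d(z,T^t\omega)\big).$$
This depends on $\omega$ only through $\omega_1,\dots,\omega_n$, and it is $\gamma$-stable by (a). Its expected risk is at most $(n-2r)\epsilon$ by (b). By (c), $\mathbb Ef(S,Z_t)\ge\kappa(\gamma)-\epsilon$ for $r<t\le n-r$. Taking $n=m+2r$ and $J=\{r+1,\dots,r+m\}$ gives $G_m(\gamma)\ge\kappa(\gamma)-(m+1)\epsilon$.

If the process is local, we can take each $M_F$ to be a finite union of finitely determined $F$-certificates. Then the risk is zero almost surely, and $G_n^*(\gamma)\ge(1-2r/n)(\kappa(\gamma)-\epsilon)$ for all $n>2r$. Since $\epsilon$ is arbitrary, both claims follow. ∎

### 3.3 Exact Generalization Bounds

The two lemmas give our first main result.

**Theorem 5 (Exact Stability Bound).** *Let $Z$ be a stationary process that obeys the law of large numbers, and let $\gamma>0$. Then*
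$$\lim_{m\to\infty}G_m(\gamma)=\mathbb E\min(1,\gamma D).$$
*If $Z$ is local, then $G_m^*(\gamma)$ has the same limit.*

Say that *stability implies generalization* for $Z$ if, for every sequence $\gamma_m\to0$, we have $\mathbb E|\Phi_J|\to0$ uniformly over $\gamma_m$-stable algorithms and windows of length $m$.

**Corollary 6.** *Stability implies generalization for a stationary process if and only if the process obeys the law of large numbers and $D<\infty$ almost surely. For local processes, the same equivalence holds in the whole-sample scenario.*

**Proof.** For necessity, algorithms that ignore the sample give the law of large numbers, and Lemma 4 gives $G_m(1/m)\ge\Pr[D=\infty]$. For a local process, the same lemma gives $\liminf_m G^*_m(\gamma_m)\ge\Pr[D=\infty]$ when $\gamma_m\to0$ slowly enough.

For sufficiency, let $f$ be $\gamma_m$-stable. Replacing one point changes $\Phi_J$ by at most $2\gamma_m+1/m$. So $(1+\Phi_J(S)f(S,z))/2$ takes values in $[0,1]$ and is $(3\gamma_m+1/m)$-stable. Its gap is $\Phi_J^2/2$, and hence
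$$\mathbb E\Phi_J^2\le2G_m(3\gamma_m+1/m).$$
Since $G_m$ is nondecreasing, the upper limit of the right side is at most $2\kappa(\gamma)$ for every $\gamma>0$. Finally, $\kappa(\gamma)\to\Pr[D=\infty]=0$ as $\gamma\to0$. ∎

### 3.4 Applications

#### 3.4.1 $\beta$-Mixing Processes

Let $\beta(b)$ be the total variation distance between the law of $(Z_{\le0},Z_{\ge b})$ and the product of its two marginals. Take $F=\{-b+1,\dots,b-1\}$. The law of $(Z_{\le-b},Z_0,Z_{\ge b})$ is within $2\beta(b)$ of the product of its three marginals, which is within $\beta(b)$ of $\mu\otimes P_{F^c}$. Hence $\Pr[A_F^c]\le3\beta(b)$, and
$$\kappa(\gamma)\le(2b-1)\gamma+3\beta(b).$$
This is the trade-off in the expectation bound of Mohri and Rostamizadeh (2010). It is an upper estimate of $\kappa$, and the following examples show that it can be far from sharp.

#### 3.4.2 Markov Chains

**Corollary 7.** *Every stationary ergodic Markov chain is local, so that $G_m^*(\gamma)\to\kappa(\gamma)$. Moreover, exactly one of the following holds.*

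*(a) For some $k\ge1$, the law of $(Z_0,Z_k)$ is not singular with respect to $\mu\otimes\mu$. Then $D<\infty$ almost surely, and stability implies generalization.*

*(b) All these laws are singular. Then for every $m$ there is a $1/m$-stable algorithm, symmetric in its $m$ training points, that almost surely has training error $0$ and risk $1$.*

**Proof.** Let $0\in F$, and let $i<0<j$ be the nearest integers outside $F$. The conditional law of $Z_0$ given $Z_{F^c}$ depends only on $(Z_i,Z_j)$. So we can take for $N_F$ the singular set in the Lebesgue decomposition of the law of $(Z_0,(Z_i,Z_j))$ with respect to the product of its two marginals. The case $0\notin F$ was treated in Section 2.1. This proves locality.

(a) Choose $E\subset\mathcal Z^2$ with $\Pr[(Z_0,Z_k)\in E]>0$ on which the law of $(Z_0,Z_k)$ has a density $h$ with respect to $\mu\otimes\mu$. For $s\le-k$ and $s'\ge0$, let $B$ be the event that both $(Z_s,Z_{s+k})$ and $(Z_{s'},Z_{s'+k})$ lie in $E$. By the Markov property, the law on $B$ of the three blocks $Z_{\le s}$, $Z_{[s+k,s']}$ and $Z_{\ge s'+k}$ has density $h(\omega_s,\omega_{s+k})h(\omega_{s'},\omega_{s'+k})$ with respect to the product of their laws.

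Let $F=\{s+1,\dots,s'+k-1\}$. The law of $(Z_0,Z_{F^c})$ on $B$ then has a density with respect to $\mu\otimes\lambda$ for some probability measure $\lambda$. Such a measure is absolutely continuous with respect to the product of $\mu$ and its own second marginal, and that marginal is at most $P_{F^c}$. Hence $B\subset A_F$ almost surely. By ergodicity, $B$ occurs for some $s,s'$ almost surely.

(b) Here $\mu$ has no atoms, since an atom would give the law of $(Z_0,Z_1)$ an absolutely continuous part. For each $k\ge1$, take a $\mu\otimes\mu$-null set that carries the law of $(Z_0,Z_k)$. Let $N$ be the union of these sets, their transposes and the diagonal. Then $N$ is null, and $f(S,z)=\frac1m\#\{t:(z,Z_t)\notin N\}$ has the stated properties. ∎

The alternative between singular and non-singular transitions is familiar from zero–two laws (see Berbee, 1986). The corollary shows that it also decides whether stable algorithms generalize.

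*Exponential $\alpha$-mixing is not enough.* Let $Z_t\in\mathbb R^{\mathbb N}$ consist of independent stationary Gaussian AR(1) chains with correlation $\rho\in(0,1)$. The maximal correlation between the past and the future at lag $k$ is $\rho^k$, so the process is exponentially $\alpha$-mixing. The empirical correlation of $Z_0$ and $Z_k$ across coordinates is almost surely $\rho^k$, whereas it is $0$ under $\mu\otimes\mu$. So case (b) holds.

*The mixing time plays no role in the limit.* Suppose that $\mu$ has no atoms and that the transition kernel is $(1-a(x))\delta_x(dy)+h(x,y)\mu(dy)$ with $a>0$. This is the form of a Metropolis–Hastings kernel with acceptance probability $a$. Then $D$ is the length of the run of equal values that contains time $0$. Indeed, if $F$ misses an index $j$ of the run, then $\{z=\omega_j\}$ is an $F$-certificate containing $(Z_0,Z)$. If $F$ is the run, then the proof of (a) applies with $k=1$ and $E=\{x\ne y\}$.

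Since $\Pr[Z_0=\dots=Z_j]=\int(1-a)^j\,d\mu$, we obtain
$$\lim_{\gamma\to0}\ \lim_{m\to\infty}\frac{G_m^*(\gamma)}\gamma=\mathbb ED=2\int\frac{d\mu}{a}-1.$$
If $a\equiv1$, then $G_m^*(\gamma)\to\min(1,\gamma)$ as for i.i.d. data, however slowly the chain mixes.

#### 3.4.3 Gaussian Time Series

Let $Y$ be a real centered stationary Gaussian sequence of variance one. Assume that its spectral measure $\varrho$ has no atoms, which is equivalent to ergodicity. Let $w$ be the density of the absolutely continuous part of $\varrho$ with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$.

**Corollary 8.** *(a) For $Z=Y$, the erasure number is constant. It is the least number of nonzero coefficients in a trigonometric polynomial $Q\ne0$ with $\int|Q|^2/w<\infty$, and it is infinite if no such $Q$ exists.*

*(b) Suppose that $1/w$ is integrable. Let $Z_t=(Y_{t-\ell},\dots,Y_t)$ be the examples used to predict $Y_t$ from its $\ell$ predecessors. Then $G_m^*(\gamma)\to\min(1,(2\ell+1)\gamma)$.*

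**Proof.** (a) The conditional law of $Y_0$ given $Y_{F^c}$ is Gaussian with a non-random variance. So $A_F$ has probability one if that variance is positive, and probability zero otherwise.

The rest is the interpolation argument of Kolmogorov and Yaglom (see Rozanov, 1967). The variance is positive exactly when some $h\in L^2(\varrho)$ is orthogonal to $e^{ij\lambda}$ for all $j\notin F$, but not to $1$. This says that $h\,d\varrho=Q\,d\lambda/2\pi$, where $Q$ has frequencies in $F$ and a nonzero constant term. For a given $Q$, such an $h$ must vanish on the singular part of $\varrho$ and equal $Q/w$ elsewhere. So it exists exactly when $\int|Q|^2/w<\infty$. Multiplying by a character makes the constant term of any $Q\neq0$ nonzero.

(b) Suppose that $F$ misses some $j$ with $|j|\le\ell$. Then $Z_j$ and $Z_0$ share a coordinate, and this equality is a finitely determined $F$-certificate that holds almost surely. Suppose instead that $F\supset\{-\ell,\dots,\ell\}$. Then $Z_{F^c}$ involves none of $Y_{-\ell},\dots,Y_0$. By the proof of (a), no $Y_j$ lies in the closed span of the others, so the conditional law of $Z_0$ is a nondegenerate Gaussian. Thus $Z$ is local and $D=2\ell+1$. ∎

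For example, let $w\asymp|\lambda|^{2a}$ with $a>-1/2$. A polynomial with $k$ terms vanishes at $\lambda=0$ to order at most $k-1$, by the Vandermonde determinant, and $(1-e^{i\lambda})^{k-1}$ attains this order. Hence $D=\lfloor a+3/2\rfloor$.

In particular, fractional Gaussian noise with Hurst index above $1/2$ has $D=1$, although it is not even $\alpha$-mixing (see Ibragimov and Rozanov, 1978). In contrast, the process with spectral density proportional to $\exp(-|\sin(\lambda/2)|^{-1/2})$ has $D=\infty$, although its correlations decay faster than any power.

### 3.5 Discussion

Locality cannot be dropped from the second part of Theorem 5. A finite sample may approximate a certificate too poorly to single out all of its own points at once.

**Proposition 9.** *Let $Z_t=(\xi_t-\xi_{t-1})/\sqrt2$, with $\xi_t$ i.i.d. standard Gaussian, and let $\gamma\le1/2$. Then $G_m(\gamma)\to2\gamma$, while $G_m^*(\gamma)\to\gamma$.*

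**Proof.** Here $w=1-\cos\lambda$, so $D=2$, which gives the first limit. The algorithm $f(S,z)=\gamma1\{z\in S\}$ gives $G_m^*\ge\gamma$.

Let $\nu_t$ be the density of $Z_t$ given the other $m-1$ points. It is Gaussian, with some mean $M_t$ and variance $\sigma_t^2$. Let $\bar\nu$ be the average of the $\nu_t$, and let $\phi$ be the standard Gaussian density. Exchanging $Z_t$ with a conditionally independent copy gives $G_m^*\le\gamma+\mathbb E\|\bar\nu-\phi\|_1$.

Inverting the tridiagonal covariance matrix gives
$$\sigma_t^2=\frac{m+1}{2t(m+1-t)}\in\Big[\frac2{m+1},\frac34\Big]\qquad(m\ge2).$$
Put $r_{st}=\mathbb EM_sM_t$. Then $r_{tt}=1-\sigma_t^2$. For $s\ne t$, we have $r_{st}=\mathbb EZ_sZ_t+\mathbb E(Z_s-M_s)(Z_t-M_t)\le\sigma_s\sigma_t$. Gaussian convolution gives $\mathbb E\int\nu_s\nu_t=(4\pi(1-r_{st}))^{-1/2}$, and $\mathbb E\bar\nu=\phi$. Therefore
$$\mathbb E\|\bar\nu-\phi\|_2^2=\frac1{\sqrt{4\pi}\,m^2}\sum_{s,t}\big((1-r_{st})^{-1/2}-1\big)=O\Big(\frac1{m^2}\sum_t\frac1{\sigma_t}+\Big(\frac1m\sum_t\sigma_t\Big)^2\Big)\to0.$$
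For every $K>0$, $\|\bar\nu-\phi\|_1=2\int(\phi-\bar\nu)_+\le2\sqrt{2K}\,\|\bar\nu-\phi\|_2+2\mu(|z|>K)$. Hence $\mathbb E\|\bar\nu-\phi\|_1\to0$. ∎

## 4. High-Probability Generalization Bounds

We now show that the erasure number also controls the tail of the gap. McDiarmid's inequality is not available for a general ergodic process. Following Nguyen-Cung and Nguyen (2026), we bound the expectation of a product of factors, one for each of several training points. Their proof counts the fixed points of a random map and relies on a product measure. We instead erase around the points and restore them in a random order, using lower envelopes of densities as in perfect simulation (Comets et al., 2002).

The first step makes the erased sets depend on finitely many observations. For $\mu(C)>0$, write $\mu_C=\mu(\cdot\mid C)$. The symbol $\dagger$ marks a point that we give up on. It erases nothing, and $|\dagger|=0$.

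**Lemma 10.** *Let $k,\eta>0$. There are an integer $r$, a finite partition of $\mathcal Z$ into cells of positive measure, and a measurable function $F_0$ of $(Z_{-r},\dots,Z_r)$, whose value is $\dagger$ or a subset of $[-r,r]$, with the following properties. Write $F_t=F_0(T^tZ)$, let $C_t$ be the cell of $Z_t$, and call $\Lambda_t=(F_t,C_t)$ the label of $t$.*

*(a) $\Pr[F_0=\dagger]\le\Pr[D\ge k]+\eta$ and $\mathbb E|F_0|\le\mathbb E[D1\{D<k\}]+\eta$.*

*(b) Let $\psi((F,C),z,\omega)$ be measurable with $|\psi|\le1$. Assume that it does not depend on $\omega_{t+F}$ when $F\ne\dagger$, and does not depend on $z$ when $F=\dagger$. Then*
$$\Big|\mathbb E\psi(\Lambda_t,Z_t,Z)-\mathbb E\int\psi(\Lambda_t,z,Z)\,d\mu_{C_t}(z)\Big|\le\eta.$$

**Proof.** Keep finitely many of the events $B_F$ with $|F|<k$, covering $\{D<k\}$ up to probability $\eta/2$. For each of them, let $\nu_F$ be the law of $(Z_0,Z_{F^c})$ on $B_F$. It has a density with respect to $\mu\otimes P_{F^c}$.

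Given a finite partition, let $\mathcal A\nu=\sum_C\mu_C\otimes\nu(C\times\cdot)$. This is a linear contraction for the norm $\|\nu\|=\sup_{|\psi|\le1}\int\psi\,d\nu$. It acts on densities by averaging $z$ over its cell. By martingale convergence along finite partitions that generate $\mathcal B$, some partition satisfies $\sum_F\|\nu_F-\mathcal A\nu_F\|\le\eta/2$. Null cells can be merged with any other cell.

Approximate the retained $B_F$ by disjoint cylinder events $B'_F$. Put $F_0=F$ on $B'_F$ and $F_0=\dagger$ elsewhere, and take $r$ large enough. Let $\nu'_F$ be the law of $(Z_0,Z_{F^c})$ on $B'_F$. Then $\|\nu_F'-\nu_F\|\le\Pr[B_F\triangle B'_F]$. For a close enough approximation, (a) holds and $\sum_F\|\nu'_F-\mathcal A\nu'_F\|\le\eta$. The last inequality gives (b) for $t=0$, and stationarity gives it for all $t$. ∎

Fix such labels and a $\gamma$-stable $f$. Put $c_t=\gamma|F_t|$. Define
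$$u_t(s,z)=f(s,z)-\int f(s,\cdot)\,d\mu_{C_t}\quad\text{if }F_t\ne\dagger,\qquad u_t=0\quad\text{otherwise}.$$

**Lemma 11.** *Suppose that $p^{p+1}2^p\eta\le1/2$. Let $t_1,\dots,t_p$ be indices at mutual distances greater than $2r$, and let $\mathcal E=\{\sum_ic_{t_i}\le1/8\}$. Then*
$$\mathbb E\Big[1_{\mathcal E}\prod_{i=1}^p\big(1+\tfrac12u_{t_i}(S,Z_{t_i})\big)\Big]\le3.$$

**Proof.** Write $X_i=Z_{t_i}$ and $[p]=\{1,\dots,p\}$. For $H\subset[p]$, put $c(H)=\sum_{i\in H}c_{t_i}$. Let $S^H$ be $S$ with its coordinates in $\bigcup_{i\in H}(t_i+F_{t_i})$ overwritten by a fixed point of $\mathcal Z$. Define
$$q_i^H(z)=1+\tfrac12u_{t_i}(S^H,z)-c(H).$$
By stability, for $H'\subset H$,
$$0\le q_i^{H'}-q_i^H\le2c(H\setminus H'),\qquad\int q_i^H\,d\mu_{C_{t_i}}=1-c(H).\tag2$$
Also $q_i^\emptyset\ge1/2$, and on $\mathcal E$ all these functions take values in $[0,3/2]$. We must bound $\mathbb E[1_{\mathcal E}\prod_iq_i^\emptyset(X_i)]$.

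*Step 1: a random order of restoration.* Let $U_1,\dots,U_p$ be independent uniform variables on $[0,1]$, independent of $Z$. On $\mathcal E$, define $H_0=[p]$ and
$$H_{j+1}=\{i\in H_j:(1-U_i)\,q_i^\emptyset(X_i)>q_i^{H_j}(X_i)\}.$$
We claim that, given $Z$, this sequence reaches $\emptyset$ with probability at least $1/2$.

If it does not reach $\emptyset$, it stops at some $H\ne\emptyset$. By (2), $U_i<4c(H)$ for all $i\in H$. Hence the process
$$\Gamma(v)=\frac4v\sum_{i=1}^pc_{t_i}1\{U_i\le v\}$$
exceeds $1$ at $v=\max_{i\in H}U_i$. Given $Z$, it is a nonnegative martingale as $v$ decreases from $1$, and $\Gamma(1)\le1/2$. Doob's maximal inequality proves the claim. This estimate is a weighted form of the inequality of Daniels (1945).

*Step 2: the contribution of one order.* Fix a deterministic chain $[p]=H_0\supsetneq H_1\supsetneq\dots\supsetneq H_l=\emptyset$. Let $j(i)$ be the last index $j$ with $i\in H_j$. We use the conventions $q_i^{H_{-1}}=0$ and $c(H_{-1})=1$. By the monotonicity in (2), on $\mathcal E$,
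$$\Pr[\text{the sequence is this chain}\mid Z]\,\prod_iq_i^\emptyset(X_i)=\prod_i\big(q_i^{H_{j(i)}}-q_i^{H_{j(i)-1}}\big)(X_i).\tag3$$
The integral of the $i$th factor on the right against $\mu_{C_{t_i}}$ is $\pi_i=c(H_{j(i)-1})-c(H_{j(i)})$, which is a function of the labels.

Multiply the right side of (3) by $1_{\mathcal E}$ and take the expectation. Replace the factors by their integrals one at a time, in order of decreasing $j(i)$. When the turn of $i$ comes:

- every sample $S^{H_j}$ still present has $j\le j(i)$, so its coordinates in $t_i+F_{t_i}$ are overwritten;
- the other labels and the other points $X_{i'}$ depend only on coordinates outside $[t_i-r,t_i+r]$;
- the indicator $1_{\mathcal E}$ and the factors already replaced are functions of the labels.

If $F_{t_i}=\dagger$, the $i$th factor already equals $\pi_i$. So the integrand is $2^p\psi(\Lambda_{t_i},X_i,Z)$ with $\psi$ as in Lemma 10(b), and the replacement changes the expectation by at most $2^p\eta$. The original expectation is therefore at most $\mathbb E[1_{\mathcal E}\prod_i\pi_i]+p2^p\eta$.

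*Step 3: summation.* On $\mathcal E$, the products $\prod_i\pi_i$ sum to at most one over all chains. Indeed, they are the probabilities of the chains when Step 1 is run with the constant functions $q_i^H=1-c(H)$. There are at most $p^p$ chains. Summing (3) and using Step 1,
$$\tfrac12\,\mathbb E\Big[1_{\mathcal E}\prod_iq_i^\emptyset(X_i)\Big]\le1+p^{p+1}2^p\eta\le\tfrac32.\qquad∎$$

We can now prove the second main result.

**Theorem 12 (Stability Bound for Ergodic Processes).** *Let $Z$ be stationary and ergodic, and let $\gamma,\epsilon>0$ and $\delta\in(0,1)$. There is an $m_0$, depending only on $P,\gamma,\epsilon,\delta$, such that for every $\gamma$-stable algorithm and every window $J$ of length $m\ge m_0$, with probability at least $1-\delta$,*
$$|\Phi_J(S)|\le240\,\mathbb E\min\Big(1,\ \gamma D\log\frac{24}\delta\Big)+\epsilon.$$

**Proof.** Put $L=\log(24/\delta)$, $k=1/(\gamma L)$, $\epsilon'=\epsilon/(240L+2)$, and $\theta=\gamma\,\mathbb E[D1\{D<k\}]+\epsilon'$. The stated bound is at least
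$$240L\theta+\Pr[D\ge k]+2\epsilon',\tag4$$
so it suffices to bound the gap by (4). If $\theta>1/48$, then (4) exceeds one and there is nothing to prove. Otherwise let $p=\lfloor1/(48\theta)\rfloor\ge1/(96\theta)$. Apply Lemma 10 with $\eta$ so small that $\max(1,\gamma)\eta\le\epsilon'/2$ and $p^{p+1}2^p\eta\le1/2$.

Let $\mathcal T$ be the event on which the following hold:

- the average of $c_t$ over $J$ is at most $\theta$;
- the fraction of $t\in J$ with $F_t=\dagger$ is at most $\Pr[D\ge k]+\epsilon'$;
- the frequencies of the cells over $J$ are within $\epsilon'$ of their probabilities in $\ell^1$.

By the ergodic theorem and Lemma 10(a), $\Pr[\mathcal T]\ge1-\delta/2$ for large $m$. This probability depends neither on $f$ nor on the position of $J$. Write $u_t$ for $u_t(S,Z_t)$, and $\bar u$ for its average over $J$. On $\mathcal T$,
$$|\Phi_J-\bar u|\le\Pr[D\ge k]+2\epsilon'.\tag5$$

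Fix a path in $\mathcal T$ with $\bar u\ge0$. Draw $t_1,\dots,t_p$ independently from $J$, giving $t$ the probability
$$\frac{1+u_t/2}{m(1+\bar u/2)}\le\frac3{2m}.$$
The mean of $\sum_ic_{t_i}$ is at most $3p\theta/2\le1/32$, so this sum exceeds $1/8$ with probability at most $1/4$. Two of the indices are within distance $2r$ with probability at most $p^2(4r+1)/m$, which is at most $1/4$ for large $m$. Consequently
$$(1+\bar u/2)^p\le\frac2{m^p}\sum_{t_1,\dots,t_p}1\Big\{\sum_ic_{t_i}\le\frac18\Big\}\prod_i(1+u_{t_i}/2),$$
where the sum is over tuples in $J^p$ with mutual distances greater than $2r$. By Lemma 11, the right side has expectation at most $6$.

We have $\bar u\le1$, and $\log(1+s/2)\ge2s/5$ for $s\in[0,1]$. Markov's inequality therefore gives
$$\Pr[\mathcal T\cap\{\bar u>s\}]\le6e^{-2ps/5}\le6e^{-s/(240\theta)}\qquad(s\ge0).$$
For $s=240L\theta$, the last expression is $\delta/4$. The same argument for $1-f$ bounds $-\bar u$. Together with (5), this bounds the gap by (4) with probability at least $1-\delta$. ∎

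When $\mathbb ED<\infty$, the stability term is at most $240\,\gamma\,\mathbb E[D]\log(24/\delta)$. It thus has the optimal i.i.d. dependence on $\gamma$ and $\delta$, with no mixing assumption and no factor $\log m$.

The threshold $m_0$ must depend on the process, since the ergodic theorem has no universal rate even for a fixed hypothesis. For specific processes, the same principle gives explicit rates. We illustrate this for long-memory prediction, using Theorem 1 of Nguyen-Cung and Nguyen (2026). Let $X_1,\dots,X_N$ be independent. Let $|g_i(X)|\le1$ and $\mathbb E[g_i\mid(X_j)_{j\ne i}]=0$, and suppose that changing any $X_j$ with $j\ne i$ changes $g_i$ by at most $b$. Their theorem gives, for $p\ge2$,
$$\Big\|\frac1N\sum_ig_i\Big\|_p\le16pb+\sqrt{2p/N}.\tag6$$

**Proposition 13.** *In the setting of Corollary 8(b), assume that $w\ge\sigma^2>0$. Let $\tau_m=\sum_{|j|\le m+\ell}|\mathbb EY_0Y_j|$. For every $m$, every $\gamma$-stable algorithm and every $\delta\le1/e$, with probability at least $1-\delta$,*
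$$|\Phi(S)|\le K(2\ell+1)\gamma\log(1/\delta)+K_{\ell,\sigma}\sqrt{\frac{\tau_m\log(1/\delta)}m},$$
*where $K$ is universal and $K_{\ell,\sigma}$ depends only on $\ell$ and $\sigma$.*

**Proof.** We can write $Y=V+\sigma\xi$, where $V$ is stationary Gaussian and $\xi$ is an independent standard Gaussian white noise. Fix a nonempty residue class $I\subset\{1,\dots,m\}$ modulo $\ell+1$, and let $N=|I|$. The blocks $[t-\ell,t]$, $t\in I$, are disjoint.

Condition on $V$ and on the noise outside these blocks. The points $Z_t$, $t\in I$, are then independent, with densities $\nu_t(z)=\phi_\sigma(z-V_{[t-\ell,t]})$, where $\phi_\sigma$ is the centered isotropic Gaussian density of variance $\sigma^2$. They determine $S$, and each of them affects at most $2\ell+1$ points of $S$.

Put $\gamma'=(2\ell+1)\gamma$, and let $S^t$ be the sample obtained by setting the block of $t$ to zero. As in Bousquet et al. (2020), apply (6) to $g_t=f(S^t,Z_t)-\int f(S^t,z)\nu_t(z)\,dz$, with $b=2\gamma'$. With $\bar\nu=\frac1N\sum_{t\in I}\nu_t$, this gives
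$$\Big\|\frac1N\sum_{t\in I}f(S,Z_t)-\int f(S,z)\bar\nu(z)\,dz\Big\|_p\le(32p+2)\gamma'+\sqrt{2p/N}.$$

The density of $\mu$ is $\mathbb E\bar\nu$, so it remains to bound $\Psi=\int|\bar\nu-\mathbb E\bar\nu|$. The covariance matrix of $V_{[1-\ell,m]}$ is dominated by that of $Y_{[1-\ell,m]}$, so its norm is at most $\tau_m$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\bar\nu(z)\le\frac{\tau_m}N\,\mathbb E\big|\nabla\phi_\sigma(z-V_{[-\ell,0]})\big|^2.$$
The last expectation has Gaussian decay in $z$, with constants depending only on $\ell$ and $\sigma$. Taking square roots and integrating gives $\mathbb E\Psi=O_{\ell,\sigma}(\sqrt{\tau_m/N})$.

Translating $\phi_\sigma$ by $v$ changes it by at most $|v|/\sigma$ in $L^1$. So $\Psi$ is a $1/(\sigma\sqrt N)$-Lipschitz function of $V$, and Gaussian concentration gives $\|\Psi\|_p=O_{\ell,\sigma}(\sqrt{p\tau_m/N})$.

Combining the residue classes with weights $N/m$, we obtain $\|\Phi\|_p\le33p\gamma'+O_{\ell,\sigma}(\sqrt{p\tau_m/m})$. Markov's inequality with $p=2\log(1/\delta)$ completes the proof. ∎

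For fractional Gaussian noise with Hurst index $\mathsf H\in(1/2,1)$, the density $w$ is bounded below and $\tau_m=O(m^{2\mathsf H-1})$. For fixed $\ell$, the bound is then of order
$$\gamma\log(1/\delta)+m^{\mathsf H-1}\sqrt{\log(1/\delta)}.$$
The order $m^{\mathsf H-1}$ is already that of the fluctuations of the fixed loss $1\{Y_t>0\}$. Long memory slows the law of large numbers, but it leaves the stability term unchanged.

## 5. Conclusion

We determined the limiting worst-case expected gap of stable algorithms over long windows of any stationary ergodic process. It is $\mathbb E\min(1,\gamma D)$, where the erasure number $D$ measures only the singular part of the dependence. The same quantity gives a necessary and sufficient condition for generalization and a high-probability bound. These results cover processes that do not mix, and they remove the mixing time from the stability term for many that do.

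The upper bounds apply to any uniformly stable algorithm with bounded loss, including kernel regularization methods. The algorithms in the lower bound are built from the law of the process, so a particular method may do better. In the whole-sample scenario, the formula is exact for local processes, which include all stationary ergodic Markov chains. For other processes we have proved only the upper bound, and Proposition 9 shows that it can be strict. An exact answer in that case would have to account for the speed at which finite samples approximate certificates.

## References

T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38, 2010.

H. Berbee. Periodicity and absolute regularity. *Israel Journal of Mathematics*, 55, 1986.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

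O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

F. Comets, R. Fernández, and P. A. Ferrari. Processes with long memory: regenerative construction and perfect simulation. *Annals of Applied Probability*, 12, 2002.

H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A*, 183, 1945.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

S. Fu, Y. Lei, Q. Cao, X. Tian, and D. Tao. Sharper bounds for uniformly stable algorithms with stationary mixing process. In *ICLR*, 2023.

S. Ghosh and Y. Peres. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Mathematical Journal*, 166, 2017.

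A. E. Holroyd and T. Soo. Insertion and deletion tolerance of point processes. *Electronic Journal of Probability*, 18, 2013.

I. A. Ibragimov and Yu. A. Rozanov. *Gaussian Random Processes*. Springer, 1978.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704, 2022.

V. Kuznetsov and M. Mohri. Generalization bounds for non-stationary mixing processes. *Machine Learning*, 106, 2017.

A. Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.

M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. *Journal of Machine Learning Research*, 11:789–814, 2010. arXiv:0811.1629.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

Yu. A. Rozanov. *Stationary Random Processes*. Holden-Day, 1967.
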